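# Exact Minimax Stein Risk of Empirical Bayes Covariance Estimators with Targets in a Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the residual sum of squares matrix, with $n\ge p\ge2$ degrees of freedom, in a linear model with an elliptically contoured error matrix. The density generator is known and satisfies moment conditions. We study estimators $\alpha S+T$ of the scale matrix, where $\alpha\ge0$ and the nonnegative definite target $T$ depend arbitrarily on the data. For targets in any closed convex cone, we find the exact minimax risk under Stein loss and an estimator attaining it. The risk depends on the cone through a single integer. For nonnegative combinations of finitely many targets, and for diagonal or Toeplitz targets, Haff's one-target estimator with new constants is already optimal. The same holds under squared loss when $n\ge p+3$. We also give a sharp lower bound under Stein loss for targets in a semialgebraic set of dimension $k$. It shows that the unrestricted minimax risk requires $k\ge p(p-1)/2$.

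**AMS Subject Classification:** 62C12; 62C20; 62H12.

**Keywords and Phrases:** Covariance matrix, elliptically contoured, empirical Bayes estimators, minimax risk, maximum likelihood threshold.

## 1. Introduction

Haff [12] showed that empirical Bayes (EB) estimators of a normal covariance matrix dominate the scalar multiples of $S$. Khodadadi and Tarami [14] studied these estimators under an elliptically contoured distribution (ECD), using the identity of Kubokawa and Srivastava [17]. Further sufficient conditions for dominance, including singular models, are given in [10], [16] and [22]. For estimators that are minimax without any restriction on their form, see [6], [13], [17] and [20]. Our aim is to find how small the maximal risk of an estimator of the EB form can be. To our knowledge, this has not been determined for general $p$, even with one target.

Consider the model $Y=A\beta+e$, where $Y$ is $N\times p$, the known $N\times m$ matrix $A$ has rank $m$, and $n=N-m\ge p\ge2$. The error matrix has density
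$$|\Sigma|^{-N/2}f\big(\operatorname{tr}(\Sigma^{-1}e^te)\big),$$
with $f$ known and $\beta$, $\Sigma\succ0$ unknown. Let $\hat\beta$ be the least squares estimator and $S=(Y-A\hat\beta)^t(Y-A\hat\beta)$.

Estimators take values in the cone $\mathbb S_+$ of nonnegative definite matrices. The losses are
$$L_1(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log|\hat\Sigma\Sigma^{-1}|-p,\qquad L_2(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I)^2,$$
with $L_1=\infty$ for singular $\hat\Sigma$, and the risks are $R_1$ and $R_2$. Put $\xi=\operatorname{tr}(\Sigma^{-1}e^te)$. We always assume $E\xi<\infty$ and $E|\log\xi|<\infty$, and for $L_2$ we also assume $E\xi^2<\infty$. The constants of [14] are
$$\gamma(0)=1,\qquad \gamma(1)=\frac{E\xi}{Np},\qquad \gamma(2)=\frac{E\xi^2}{Np(Np+2)}.$$

The estimators of [12] and [14] are
$$a[S+u\,t(u)C],\qquad u=1/\operatorname{tr}(S^{-1}C). \tag{1}$$
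This form comes from the normal model, where an inverse Wishart prior with scale matrix $\Psi$ leads to a multiple of $S+\Psi$. We allow the hyperparameters to be estimated in any way. For a nonempty set $\mathcal T\subset\mathbb S_+$ of targets, let $\mathcal E(\mathcal T)$ be the class of all Borel estimators
$$\hat\Sigma(Y)=\alpha(Y)S+T(Y),\qquad \alpha(Y)\ge0,\quad T(Y)\in\mathcal T. \tag{2}$$
No smoothness or equivariance is required. Besides (1), the form (2) covers the structured EB estimators of [4] and the linear shrinkage estimators of [18] and [21] with identity or diagonal targets. Define
$$\mathcal M_i(\mathcal T)=\inf_{\hat\Sigma\in\mathcal E(\mathcal T)}\ \sup_{\beta,\Sigma}R_i(\hat\Sigma;\beta,\Sigma),\qquad i=1,2.$$

### 1.1 Synopsis

The unbiased estimator $S/(n\gamma(1))$ has a finite constant $L_1$ risk, which we call $R_0$. Set $b_j=n-p-1+2j$ and
$$\Gamma_r=p\log n-\sum_{j=1}^r\log b_j-(p-r)\log(n+r),\qquad 0\le r\le p.$$
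Since
$$\sum_{i=j+1}^p b_i=(p-j)(n+j), \tag{3}$$
strict concavity of the logarithm gives $0=\Gamma_0<\Gamma_1<\dots<\Gamma_{p-1}=\Gamma_p$. The last number is the risk reduction of the James–Stein estimator.

For a nonzero closed convex cone $\mathcal C\subset\mathbb S_+$, define its *index* by
$$\operatorname{ind}\mathcal C=\min\{\dim K:\ \text{no nonzero }T\in\mathcal C\text{ vanishes on }K\},$$
where $K$ runs over the subspaces of $\mathbb R^p$. When $\mathcal C$ is given by the zero pattern of a graph, this is the weak maximum likelihood threshold of Gross and Sullivant [9]; see [2, Lemma 3.9].

Our main result is that the largest $L_1$ risk reduction that $\mathcal E(\mathcal C)$ can guarantee is exactly $\Gamma_{\operatorname{ind}\mathcal C}$. To see its size, fix $p$, put $q=p-r$ and let $n\to\infty$. Taylor expansion gives $\Gamma_p-\Gamma_r=q(q^2-1)/(6n^2)+O(n^{-3})$, so
$$\frac{\Gamma_r}{\Gamma_p}\longrightarrow 1-\frac{q(q^2-1)}{p(p^2-1)}\le\frac{3r}{p+1}.$$
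Thus the best estimator of the form (1) guarantees, in this limit, exactly the fraction $3/(p+1)$ of the James–Stein reduction. A semialgebraic family of targets of dimension $k$ guarantees at most the fraction $3\sqrt{2k}/(p+1)$.

These results concern maximal risk, and larger reductions at particular values of $\Sigma$ remain possible. Under $L_2$ we treat only cones of index one.

### 1.2 Reduction to Normality and the Stein-Haff Identity

Let $E^*$ and $R_2^*$ refer to normal errors, so that $S\sim W_p(n,\Sigma)$. The direction of $e\Sigma^{-1/2}$ is uniform and independent of $\xi$. Hence $Eh(S)=\gamma(k)E^*h(S)$ when $h$ is positively homogeneous of degree $k\in\{0,1,2\}$. For an estimator $\Phi(S)$ that is homogeneous of degree one, it follows that
$$R_1\big(\Phi/\gamma(1)\big)-R_0=E^*\big[\operatorname{tr}(\Sigma^{-1}\Phi)-p-\log|n\Phi S^{-1}|\big], \tag{4}$$
$$R_2\big(\gamma(1)\Phi/\gamma(2)\big)=p-\frac{\gamma(1)^2}{\gamma(2)}\big(p-R_2^*(\Phi)\big). \tag{5}$$

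Write $\mu=n-p-1$ and $\nu=n-p+1$, and let $D_S$ have entries $\frac12(1+\delta_{ij})\partial/\partial s_{ij}$. For a smooth symmetric matrix function $F(S)$, the Stein-Haff identity [11] is
$$E^*\operatorname{tr}(\Sigma^{-1}F)=E^*\big[\mu\operatorname{tr}(S^{-1}F)+2\operatorname{tr}D_SF\big]. \tag{6}$$
We use it only when
$$\|F\|/u+|\operatorname{tr}D_SF|\le \mathrm{const}\,(1+\operatorname{tr}S),\qquad u=1/\operatorname{tr}S^{-1}.$$
This condition suffices for all $n\ge p$. Indeed, for compactly supported $F$, (6) is integration by parts. In general, multiply $F$ by smooth cutoffs in $u/\varepsilon$ and $\varepsilon\operatorname{tr}S$. Since $D_Su=u^2S^{-2}$ is bounded, dominated convergence applies as $\varepsilon\to0$.

## 2. Main Results

We first describe the optimal estimator. Let $\mathcal C\subset\mathbb S_+$ be a nonzero closed convex cone, and put $r=\min\{\operatorname{ind}\mathcal C,\,p-1\}$.

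For a subspace $K$ with $\dim K<r$, the set $\{T\in\mathcal C:\operatorname{tr}T=1,\ TK=\{0\}\}$ is nonempty, compact and convex. Let $T(K)$ be its element of least Frobenius norm. To see that this choice is Borel, let $\Pi_K$ be the orthogonal projection on $K$. The minimizer of $\operatorname{tr}T^2+l\operatorname{tr}(\Pi_KT)$ over $\{T\in\mathcal C:\operatorname{tr}T=1\}$ is continuous in $K$ and tends to $T(K)$ as $l\to\infty$.

Start from $S_0=S$ and $K_0=\{0\}$. For $j=1,\dots,r$, define
$$T_j=T(K_{j-1}),\quad \tau_j=\max\{\tau:S_{j-1}-\tau T_j\succeq0\},\quad S_j=S_{j-1}-\tau_jT_j,\quad K_j=\ker S_j .$$
This recursion adapts the rank reduction step of semidefinite programming [1], [19]. Lemma 2.6 shows that $\dim K_j=j$ for all $j\le r$ almost surely. On that event put
$$\Phi_{\mathcal C}(S)=\frac{S}{n+r}+\sum_{j=1}^r\Big(\frac1{b_j}-\frac1{n+r}\Big)\tau_jT_j, \tag{7}$$
and otherwise put $\Phi_{\mathcal C}(S)=S/(n+r)$. Since $b_j<n+r$ for $j\le r$, the sum in (7) belongs to $\mathcal C$.

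**Theorem 2.1.** *For every nonzero closed convex cone $\mathcal C\subset\mathbb S_+$,*
$$\mathcal M_1(\mathcal C)=R_0-\Gamma_{\operatorname{ind}\mathcal C},$$
*and $\Phi_{\mathcal C}/\gamma(1)$ attains this value. In particular, $\mathcal E(\mathcal C)$ contains an estimator that is $L_1$-minimax among all estimators if and only if $\operatorname{ind}\mathcal C\ge p-1$.*

For index one, the optimum is also attained within Haff's form (1).

**Theorem 2.2.** *Let $\operatorname{ind}\mathcal C=1$, let $C$ be any nonzero element of $\mathcal C$, and put $u=1/\operatorname{tr}(S^{-1}C)$.*

i) *The value $\mathcal M_1(\mathcal C)=R_0-\Gamma_1$ is attained by*
$$\frac1{(n+1)\gamma(1)}\Big[S+\frac{p}{n-p+1}\,uC\Big].$$

ii) *With $\kappa=(n+1)(n+2)^2-np(p-1)$,*
$$\mathcal M_2(\mathcal C)\ge p-\frac{\gamma(1)^2}{\gamma(2)}\cdot\frac{np(n+1)(n-p+3)}{\kappa}.$$
*If $n\ge p+3$, equality holds and is attained by*
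$$\frac{\gamma(1)}{\kappa\,\gamma(2)}\Big[\{n(n-p+3)+2\}S+np\,uC\Big].$$

For $p=2$ and $C=I$, the estimator in (i) is, under normality, one of Perron's minimax estimators [20]. The next theorem allows nonconvex families of targets.

**Theorem 2.3.** *Let $1\le k\le p(p+1)/2$, and let $s$ be the largest integer with $s(s+1)/2\le k$. If $\mathcal T\subset\mathbb S_+$ is contained in a semialgebraic set of dimension at most $k$, then*
$$\mathcal M_1(\mathcal T)\ge R_0-\Gamma_s .$$
*Equality holds for the cone of nonnegative definite matrices supported on the leading $s\times s$ block. Hence $p(p-1)/2$ is the least dimension of a semialgebraic target set that permits unrestricted $L_1$-minimaxity.*

The index is easy to find for the usual targets. The chromatic bound below is from [9].

**Proposition 2.4.** i) *A nonzero closed convex cone $\mathcal C\subset\mathbb S_+$ has index one in each of these cases:*

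- *it is finitely generated;*
- *its elements have nonnegative entries, as for diagonal targets;*
- *each of its elements has constant diagonal, as for Toeplitz targets or multiples of correlation matrices.*

ii) *Let $G$ be a graph on $\{1,\dots,p\}$ with clique number $\omega(G)$ and chromatic number $\chi(G)$. Let $\mathcal C_G$ consist of all $T\in\mathbb S_+$ with $T_{ij}=0$ for distinct nonadjacent $i,j$. Then*
$$\omega(G)\le\operatorname{ind}\mathcal C_G\le\chi(G).$$
*In particular, the band $|i-j|\le w$, with $w<p$, has index $w+1$. A block diagonal pattern has index equal to its largest block size.*

The proofs rest on four lemmas. Let $\mathcal U$ be the group of upper triangular matrices with positive diagonal. Write $S=UU^t$ with $U\in\mathcal U$, and let $V$ have the law of $U$ at $\Sigma=I$.

The first lemma adapts the Hunt–Stein averaging argument [15] to the class (2), which need not be invariant.

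**Lemma 2.5.** *Let $\mathcal D\subset\mathbb S_+$ be closed and invariant under $M\mapsto gMg^t$ for $g\in\mathcal U$. Suppose there are nonsingular matrices $g_l$ such that, whenever $T_l\in\mathcal T$, all subsequential limits of $g_lT_lg_l^t$ lie in $\mathcal D$. Then*
$$\mathcal M_i(\mathcal T)\ge\inf_{\Delta\in\mathcal A}EL_i(V\Delta V^t,I),\qquad \mathcal A=\{\alpha I+M:\alpha\ge0,\ M\in\mathcal D\}. \tag{8}$$
*If all elements of $\mathcal D$ have rank at most $s$, then $\mathcal M_1(\mathcal T)\ge R_0-\Gamma_s$.*

**Proof.** Let $\hat\Sigma\in\mathcal E(\mathcal T)$ have maximal risk $\bar R<\infty$. The estimator $\hat\Sigma_l(Y)=g_l\hat\Sigma(Yg_l^{-t})g_l^t$ has the same maximal risk and belongs to $\mathcal E(g_l\mathcal Tg_l^t)$.

The maps $Y\mapsto A\beta_0+Yg^t$, with $g\in\mathcal U$, form a solvable Lie group $\mathcal G$ of pairs $(\beta_0,g)$. Almost surely $Y$ is the image under $x=(\hat\beta,U)$ of $\Omega=(Y-A\hat\beta)U^{-t}$. Write $\hat\Sigma_l=U\Delta_l(x,\Omega)U^t$.

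At $(\beta,\Sigma)=(0,I)$, denote $x$ by $z$ and its triangular component by $V$. Then $z$ and $\Omega$ are independent. This is because left multiplication by an orthogonal matrix fixing $A$ preserves both $z$ and the law of $Y$, and these matrices act transitively on the values of $\Omega$.

For $\theta=(\beta,\Theta)\in\mathcal G$ and $\Sigma=\Theta\Theta^t$, the pair $(x,\Omega)$ has the law of $(\theta z,\Omega)$. The risk of $\hat\Sigma_l$ is therefore $EL_i(V\Delta_l(\theta z,\Omega)V^t,I)$.

Take a compact $B\subset\mathcal G$ with $P(z\in B)>0$, and put
$$\varphi_B(\Delta)=E\big[L_i(V\Delta V^t,I);\,z\in B\big].$$
This function is lower semicontinuous on $\mathbb S_+$ and tends to infinity with $\|\Delta\|$. Let $\lambda$ be right Haar measure and $\varepsilon>0$. Lemma A.1 gives a compact $B'$ with $\lambda(B')>0$ and $\lambda(B'B^{-1})\le(1+\varepsilon)\lambda(B')$.

Integrate the risk over $\theta\in B'B^{-1}$, keep only $z\in B$, and substitute $x=\theta z$. Since $B'B^{-1}z\supset B'$ and the loss is nonnegative,
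$$(1+\varepsilon)\lambda(B')\bar R\ \ge\ \int_{B'}E\,\varphi_B\big(\Delta_l(x,\Omega)\big)\,\lambda(dx).$$
So for each $l$ there is a matrix
$$\alpha_lI+U_l^{-1}g_lT_lg_l^tU_l^{-t},\qquad \alpha_l\ge0,\quad T_l\in\mathcal T,$$
at which $\varphi_B\le(1+\varepsilon)\bar R$, with $U_l$ in a fixed compact subset of $\mathcal U$. These matrices are bounded. Both summands are nonnegative definite, so each is bounded, and a subsequence converges to an element of $\mathcal A$.

The set $\mathcal A$ is closed. Thus the sets $\{\Delta\in\mathcal A:\varphi_B(\Delta)\le(1+\varepsilon)\bar R\}$ are nonempty and compact. They decrease as $B\uparrow\mathcal G$ and $\varepsilon\downarrow0$, so they have a common point. Monotone convergence at that point proves (8).

For the last assertion, let $\Delta\in\mathcal A$, and let $x_1\ge\dots\ge x_p$ be the eigenvalues of $\gamma(1)\Delta$. The last $p-s$ of them are equal. By Lemma A.2, $E^*V^tV=\operatorname{diag}(b_1,\dots,b_p)$, and the $b_j$ increase. Now (4) and the trace rearrangement inequality give
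$$EL_1(V\Delta V^t,I)-R_0\ge\sum_{j=1}^p(b_jx_j-\log x_j)-p-p\log n .$$
By (3), the right side is least when $x_j=1/b_j$ for $j\le s$ and $x_j=1/(n+s)$ for $j>s$. Its value there is $-\Gamma_s$. □

The second lemma takes the place of (6) for the estimator (7), which may be discontinuous.

**Lemma 2.6.** *Almost surely $\dim K_j=j$ for $1\le j\le r$. With $\epsilon_j=p-j-\operatorname{tr}(S^{-1}S_j)$,*
$$E^*\operatorname{tr}(\Sigma^{-1}S_j)\ge(p-j)(n+j)-b_jE^*\epsilon_j .$$

**Proof.** Write $|X|_+$ for the product of the nonzero eigenvalues of $X$, and $X^+$ for its Moore–Penrose inverse.

Consider one step of the recursion, on a Euclidean space of dimension $q+1\ge2$ with a fixed nonzero $T\succeq0$. Let $v$ be a unit vector with $v^tTv>0$, let $X\succeq0$ have kernel $\mathbb Rv$, and let $\tau>0$. Then $X+\tau T$ is positive definite, and the step recovers $X$, $\tau$ and $\pm v$ from it.

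Every other positive definite matrix has the form $X+\tau T$ with $X$ of corank at least two. Symmetric matrices of corank at least two have codimension three, so these exceptions form a null set.

Take an orthonormal basis ending in $v$. The differential of $X+\tau T$ has corner entry $(v^tTv)\,d\tau$. Modulo $d\tau$, the rest of its last column is $-X\,dv$. Modulo $d\tau$ and $dv$, its leading block is $dX$. Lebesgue measure therefore becomes
$$\mathrm{const}\cdot(v^tTv)\,|X|_+\,dX\,d\tau\,dv .$$

Apply this successively on $K_0^\perp,\dots,K_{j-1}^\perp$. At step $i$, the matrix $T_i$ is supported on $K_{i-1}^\perp$ and is fixed once $K_{i-1}$ is given. Thus Fubini's theorem applies, and no derivative of $T(\cdot)$ occurs. This proves $\dim K_j=j$ almost surely.

It also gives the conditional law of $X=S_j$, given $(K_i,\tau_i)_{i\le j}$, under normality. On the positive definite matrices on $K_j^\perp$, its density is proportional to
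$$h(X)=|S_0|^{\mu/2}\prod_{i=1}^j|S_i|_+\ \exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}X)\},\qquad S_i=X+\sum_{l=i+1}^j\tau_lT_l .$$

Put $q=p-j$. The integral $\int y^{q(q+1)/2}h(yX)\,dX$ does not depend on $y>0$. For $1/2\le y\le2$, the derivative of its integrand is bounded by a constant times $h(X/4)$. We may therefore differentiate at $y=1$. Averaging over the conditioning variables gives
$$E^*\operatorname{tr}(\Sigma^{-1}S_j)=q(q+1)+E^*\Big[\mu\operatorname{tr}(S^{-1}S_j)+2\sum_{i=1}^j\operatorname{tr}(S_i^+S_j)\Big]. \tag{9}$$

Since $S_i\preceq S$, every $w$ in the range of $S_i$ satisfies
$$w^tS_i^+w=\sup_x\,(2w^tx-x^tS_ix)\ge w^tS^{-1}w .$$
For $i\le j$, the range of $S_j$ lies in that of $S_i$. Hence $\operatorname{tr}(S_i^+S_j)\ge\operatorname{tr}(S^{-1}S_j)$. As $\mu+2j=b_j$, the right side of (9) is at least $q(q+1)+b_j(q-E^*\epsilon_j)$. Finally, $q+1+b_j=n+j$. □

**Proof of Theorem 2.1.** *Lower bound.* Put $s=\operatorname{ind}\mathcal C$, and take a subspace $K$ of dimension $s$ on which no nonzero element of $\mathcal C$ vanishes. By compactness, $\operatorname{tr}T\le\mathrm{const}\cdot\operatorname{tr}(\Pi_KT)$ on $\mathcal C$.

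Let the orthogonal matrix $g_0$ map $K$ onto the span of the first $s$ coordinate vectors, and put $g_l=\operatorname{diag}(lI_s,I_{p-s})g_0$. Along any subsequence on which $g_lT_lg_l^t$ is bounded, $\operatorname{tr}T_l=O(l^{-2})$. Every limit is therefore supported on the leading $s\times s$ block. The nonnegative definite matrices with this support form a closed $\mathcal U$-invariant set. Lemma 2.5 gives $\mathcal M_1(\mathcal C)\ge R_0-\Gamma_s$.

*Upper bound.* Put $d_j=1/b_j$ for $j\le r$, $d_{r+1}=1/(n+r)$, and $c_j=d_j-d_{j+1}>0$. Summation by parts turns (7) into
$$\Phi_{\mathcal C}=d_1S-\sum_{j=1}^rc_jS_j .$$
By (3),
$$d_1np-\sum_{j=1}^rc_j(p-j)(n+j)=\sum_{i=1}^pb_i\,d_{\min(i,r+1)}=p .$$
Lemma 2.6 therefore yields
$$E^*\operatorname{tr}(\Sigma^{-1}\Phi_{\mathcal C})\le p+\sum_{j=1}^rc_jb_jE^*\epsilon_j . \tag{10}$$

We show that the determinant term compensates for the last sum. Let $M_j=S^{-1/2}S_jS^{-1/2}$, and let $P_j$ be the orthogonal projection on its range. These ranges decrease with $j$ and have dimensions $p-j$. Also $M_j\preceq P_j$ and $\operatorname{tr}(P_j-M_j)=\epsilon_j$. Define
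$$H_j=d_1I-\sum_{i<j}c_iP_i-\sum_{i=j}^rc_iM_i,\qquad 1\le j\le r+1 .$$
Then $H_1=S^{-1/2}\Phi_{\mathcal C}S^{-1/2}$. The eigenvalues of $H_{r+1}$ are $d_1,\dots,d_r$, together with $d_{r+1}$ repeated $p-r$ times. Moreover,
$$H_j-H_{j+1}=c_j(P_j-M_j)\succeq0,$$
so every $H_j$ is positive definite.

The matrix $H_j$ leaves the range of $P_j$ invariant. On that range it equals $d_jI-\sum_{i\ge j}c_iM_i\preceq d_jI$. The matrix $P_j-M_j$ is supported on the same range. By concavity of the log determinant,
$$\log|H_j|-\log|H_{j+1}|\ge c_j\operatorname{tr}\{H_j^{-1}(P_j-M_j)\}\ge c_jb_j\epsilon_j .$$
Summing over $j$ gives
$$\log|n\Phi_{\mathcal C}S^{-1}|\ge\Gamma_r+\sum_{j=1}^rc_jb_j\epsilon_j . \tag{11}$$

The estimator $\Phi_{\mathcal C}$ is homogeneous of degree one. Substituting (10) and (11) into (4), the bounded terms $\epsilon_j$ cancel, and
$$R_1\big(\Phi_{\mathcal C}/\gamma(1)\big)\le R_0-\Gamma_r=R_0-\Gamma_s\qquad\text{for all }\beta,\Sigma .$$

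Finally, $\mathcal E(\mathbb S_+)$ is the class of all estimators and $\operatorname{ind}\mathbb S_+=p$. So the unrestricted minimax risk is $R_0-\Gamma_p$, and $\Gamma_s=\Gamma_p$ exactly when $s\ge p-1$. □

For Theorem 2.2 we need three moments of $u$. The corresponding formulas in [14, Lemma 2.8] have different coefficients; for $p=1$, part (ii) there would give $E^*S=(n-1)\Sigma$. We therefore derive them again by Haff's method [12].

**Lemma 2.7.** *Let $u=1/\operatorname{tr}S^{-1}$, $\rho_k=u^k\operatorname{tr}S^{-k}$ and $\eta=E^*(1-\rho_2)\ge0$. Then*

i) $E^*[u\operatorname{tr}\Sigma^{-1}]=\nu-2\eta$;

ii) $E^*[u\operatorname{tr}(S\Sigma^{-2})]\le(n+2)(\nu-2\eta)$;

iii) *if $\mu\ge1$, then* $E^*[u^2\operatorname{tr}\Sigma^{-2}]\le\nu(\nu+2)-(\mu^2+7\mu+8)\eta$.

**Proof.** (i) Taking $F=uI$ in (6) gives $\mu+2E^*\rho_2$.

(ii) Take $F=u(S\Sigma^{-1}+\Sigma^{-1}S)/2$. Then
$$\operatorname{tr}D_SF=u^2\operatorname{tr}(S^{-1}\Sigma^{-1})+\tfrac12(p+1)u\operatorname{tr}\Sigma^{-1}.$$
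So the expectation equals $E^*[nu\operatorname{tr}\Sigma^{-1}+2u^2\operatorname{tr}(S^{-1}\Sigma^{-1})]$. Now use $uS^{-1}\preceq I$ and (i).

(iii) Taking $F=u^2\Sigma^{-1}$ shows that the expectation is $E^*\operatorname{tr}(\Sigma^{-1}F_1)$, where $F_1=\mu u^2S^{-1}+4u^3S^{-2}$. Direct differentiation gives
$$\operatorname{tr}D_S(u^2S^{-1})=2\rho_3-\tfrac12(\rho_2+1),\qquad \operatorname{tr}D_S(u^3S^{-2})=3\rho_4-\rho_3-\rho_2 .$$
Applying (6) to $F_1$, we get
$$E^*[u^2\operatorname{tr}\Sigma^{-2}]=E^*\big[(\mu^2-\mu-8)\rho_2+8(\mu-1)\rho_3+24\rho_4-\mu\big].$$
The bound follows from $\rho_4\le\rho_3\le\rho_2$ and $\nu(\nu+2)=\mu^2+6\mu+8$. □

**Proof of Theorem 2.2.** It is enough to bound the risks of the two estimators when $C=I$. The map $Y\mapsto YC^{-1/2}$ then covers every $C\succ0$. Singular $C$ follows from Fatou's lemma applied to $C+\varepsilon I$.

(i) Let $\Phi=(S+puI/\nu)/(n+1)$. Lemma 2.7(i) gives $E^*\operatorname{tr}(\Sigma^{-1}\Phi)\le p$. Since $\operatorname{tr}(uS^{-1})=1$,
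$$|I+puS^{-1}/\nu|\ge1+p/\nu=(n+1)/\nu .$$
Hence $\log|n\Phi S^{-1}|\ge\Gamma_1$. By (4) the risk is at most $R_0-\Gamma_1$, which is optimal by Theorem 2.1.

(ii) Let $J_{ij}$ denote the matrix units. By the proof of Theorem 2.1, (8) holds with $\mathcal D=\{cJ_{11}:c\ge0\}$. We have
$$V(aI+cJ_{11})V^t=aVV^t+cV_{11}^2J_{11}.$$
Under normality, $V_{11}^2\sim\chi^2_\nu$, and $(VV^t)_{11}-V_{11}^2\sim\chi^2_{p-1}$ is independent of it. Also $E^*\operatorname{tr}(VV^t)^2=np(n+p+1)$. The normal $L_2$ risk is therefore
$$Q(a,c)=np(n+p+1)a^2+2\nu(n+2)ac+\nu(\nu+2)c^2-2npa-2\nu c+p .$$
This convex quadratic is least at
$$a_*=\frac{n(\nu+2)+2}{\kappa},\qquad c_*=\frac{np}{\kappa},$$
where
$$1-(n+2)a_*=(\nu+2)c_*,\qquad Q(a_*,c_*)=p-\frac{np(n+1)(\nu+2)}{\kappa}.$$
The lower bound follows from (5) and (8).

For the upper bound, expand the loss and apply Lemma 2.7:
$$\begin{aligned}
R_2^*(a_*S+c_*uI)&=R_2^*(a_*S)+E^*\big[2a_*c_*u\operatorname{tr}(S\Sigma^{-2})-2c_*u\operatorname{tr}\Sigma^{-1}+c_*^2u^2\operatorname{tr}\Sigma^{-2}\big]\\
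&\le Q(a_*,c_*)+4c_*\{1-(n+2)a_*\}\eta-c_*^2(\mu^2+7\mu+8)\eta\\
&=Q(a_*,c_*)-c_*^2(\mu^2+3\mu-8)\eta .
\end{aligned}$$
If $n\ge p+3$, then $\mu\ge2$ and this is at most $Q(a_*,c_*)$. Equation (5) completes the proof. □

The last lemma uses the degeneration idea behind generic initial ideals [7, Section 15.9]. Its first step is a real form of Borel's fixed point theorem, which we prove directly.

**Lemma 2.8.** *Under the conditions of Theorem 2.3, there are $g_l\in\mathcal U$ such that, whenever $T_l\in\mathcal T$, every subsequential limit of $g_lT_lg_l^t$ has rank at most $s$.*

**Proof.** Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ in the entries of a symmetric matrix. Let $\mathcal I_0\subset\mathcal P_d$ consist of those vanishing on $\mathcal T$. By Lemma A.3 we can fix $d$ with
$$\operatorname{codim}\mathcal I_0<\binom{d+k+1}{k+1}. \tag{12}$$
The group $\mathcal U$ acts on $\mathcal P_d$ by $(g\phi)(X)=\phi(g^{-1}Xg^{-t})$. We claim that the closure of the orbit of $\mathcal I_0$ in the Grassmannian contains a $\mathcal U$-invariant subspace $\mathcal I$.

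List the matrices $J_{ij}$, $i\le j$, in nonincreasing order of $j-i$. Each initial segment spans an ideal of the Lie algebra of $\mathcal U$, and so generates a normal subgroup. Suppose that $\mathcal I'$ lies in the orbit closure and is fixed by one such subgroup, and let $J$ be the next matrix in the list.

The Plücker coordinates of $\exp(yJ)\mathcal I'$ are polynomials in $y$ or in $e^{-y}$. Hence this subspace has a limit as $y\to\infty$. The limit is in the orbit closure and is fixed by $\exp(\mathbb RJ)$. By normality, it is still fixed by the preceding subgroup. Induction along the list proves the claim.

Choose $g_l\in\mathcal U$ with $g_l\mathcal I_0\to\mathcal I$, and let $M$ be a subsequential limit of $g_lT_lg_l^t$. Each $\phi\in\mathcal I$ is a limit of polynomials $\phi_l\in g_l\mathcal I_0$, and $\phi_l(g_lT_lg_l^t)=0$. Thus $\phi(M)=0$. By invariance, every $\phi\in\mathcal I$ vanishes on the whole $\mathcal U$-orbit of $M$.

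Suppose that $\operatorname{rank}M>s$. Since $M\succeq0$, it has a positive definite principal submatrix of order $s+1$. Apply the elements of $\mathcal U$ that act only on those coordinates. By the Cholesky decomposition, this submatrix then runs through all positive definite matrices of order $s+1$.

Therefore $\mathcal I$ contains no nonzero polynomial in the entries of that submatrix. There are $(s+1)(s+2)/2\ge k+1$ such entries, so $\operatorname{codim}\mathcal I\ge\binom{d+k+1}{k+1}$. As $\mathcal I$ and $\mathcal I_0$ have the same dimension, this contradicts (12). □

**Proof of Theorem 2.3.** The bound follows from Lemmas 2.8 and 2.5 with $\mathcal D=\{M\succeq0:\operatorname{rank}M\le s\}$.

The block cone has dimension $s(s+1)/2\le k$. No nonzero element of it vanishes on the span of the first $s$ coordinate vectors. If $\dim K<s$, that span contains a nonzero $w\perp K$, and $ww^t$ vanishes on $K$. So the cone has index $s$, and Theorem 2.1 gives equality. The last statement holds because $\Gamma_s=\Gamma_p$ exactly when $s\ge p-1$. □

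**Proof of Proposition 2.4.** (i) Take $K=\mathbb Rv$. In the three cases, choose $v$ respectively as a vector outside the kernels of the nonzero generators, as $(1,\dots,1)^t$, and as the first coordinate vector. Each choice gives $v^tTv>0$ for all nonzero $T\in\mathcal C$.

(ii) If $\dim K<\omega(G)$, some nonzero $w\perp K$ is supported on a largest clique. Then $ww^t\in\mathcal C_G$ vanishes on $K$. For the upper bound, let $v_1,\dots,v_{\chi(G)}$ be the indicator vectors of the classes of a proper colouring. Then $\sum_iv_i^tTv_i=\operatorname{tr}T$ on $\mathcal C_G$, so no nonzero element vanishes on their span. The two bounds coincide for bands and for block diagonal patterns. □

## Appendix

The following known results were used above.

**Lemma A.1** (amenability of solvable groups; see [8]). *Let $\mathcal G$ be a solvable Lie group with right Haar measure $\lambda$. For every compact $B\subset\mathcal G$ and every $\varepsilon>0$, there is a compact $B'$ with $\lambda(B')>0$ and $\lambda(B'B^{-1})\le(1+\varepsilon)\lambda(B')$.*

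**Lemma A.2** (Bartlett decomposition; see [13]). *If $VV^t\sim W_p(n,I)$ with $n\ge p$ and $V\in\mathcal U$, then the entries $V_{ij}$, $i\le j$, are independent. Moreover, $V_{jj}^2\sim\chi^2_{n-p+j}$, and $V_{ij}\sim N(0,1)$ for $i<j$.*

**Lemma A.3** ([3, Section 2.8] and [5, Chapter 9]). *The restrictions of the real polynomials of degree at most $d$ to a semialgebraic set of dimension at most $k$ form a space of dimension $O(d^k)$ as $d\to\infty$.*
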